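\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Forward Completeness of Polynomial Multi-Agent Systems]{Undecidability of Forward Completeness and Growth of Reach Sets for Polynomial Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online abstractions of multi-agent systems are built on bounded overapproximations of reach sets, whose existence follows from forward completeness. We determine what this hypothesis provides for agents with polynomial dynamics and bounded additive inputs. First, the sets of parameters for which a polynomial family with rational coefficients is forward complete are exactly the effective $G_\delta$ sets. In particular, deciding forward completeness is $\Pi^0_2$-complete for a fixed, sufficiently large number of agents and degree. Second, the reach sets of a forward complete polynomial system can outgrow any prescribed function of the horizon, and integer coefficients suffice precisely when that function has a computable majorant. Undecidability persists for input-to-state stability, under which gains and overshoots can be equally large.
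\end{abstract}

\maketitle

\section{Introduction}

Formal synthesis of high level plans for coupled agents relies on finite models of their dynamics, and much effort has gone into weakening the assumptions under which such models exist. Stability requirements were replaced by incremental forward completeness in \cite{ZPMT}. For multi-agent systems with bounded free inputs, Boskos and Dimarogonas \cite{BD16} (see also \cite{BD20}) require only forward completeness. Reach sets over a finite horizon are then bounded \cite{LSW}, and an online abstraction is obtained by partitioning overapproximations of them, whose decentralized computation is left for future work in \cite{BD16}. Two questions precede any such computation. Can forward completeness be checked from the equations? When it holds, how large can the reach sets, and hence the abstractions, be? Both are most natural for polynomial dynamics.

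The closest earlier results concern a \emph{single} solution. Borel's proposed bound by iterated exponentials for solutions of algebraic differential equations \cite{Bo} was refuted by Vijayaraghavan \cite{Vi}, and solutions of a fixed polynomial system can dominate any continuous function \cite{BP}. It is undecidable whether the solution from a given initial state exists for all times \cite{GBC}. These results do not address our questions, because forward completeness constrains \emph{every} initial state and \emph{every} input. In particular, it constrains the states at which auxiliary variables do not have their intended values, and additive inputs can always produce such states. Among properties of all solutions, local stability admits no algebraic criterion \cite{Ar}, asymptotic stability of polynomial systems is NP-hard \cite{AP}, and stability of saturated linear systems in discrete time is undecidable \cite{BBKT}. Limitations of polynomial Lyapunov functions are established in \cite{AKP} and, recently, in \cite{ZZG}.

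In this work we answer both questions. Theorem~\ref{thm:locus} shows that the sets of parameters on which a rational polynomial family is forward complete are exactly the effective $G_\delta$ sets. Hence the property is $\Pi^0_2$-complete, so that neither it nor its failure can always be established by a checkable certificate. Theorem~\ref{thm:growth} shows that the reach sets of a forward complete system can outgrow any function of the horizon. With integer coefficients they can outgrow any computable function, which is optimal. Both theorems have counterparts for input-to-state stable systems. We deduce that the abstractions of \cite{BD16} obey no general size bound, and that some globally asymptotically stable polynomial systems have no proper Lyapunov function built from algebraic operations, exponentials and logarithms. These are worst case results, obtained with a complete coupling graph and a large number of agents. However, we also exhibit two planar agents which are forward complete if and only if one coefficient is irrational. We know of no earlier results of this kind for forward completeness. Undecidability of global asymptotic stability is a by-product, for which we claim no priority.

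The encoding of Diophantine equations by sines and the dense curve that we use are due to Richardson \cite{Ri}; see also \cite{La} and \cite[Chapter 9]{Ma}. The new ingredient is a mechanism which turns this encoding into a statement about all initial states and inputs.

The paper is organized as follows. Section 2 collects notation and facts from computability. Section 3 introduces the systems and proves the effective upper bounds. The interconnections are designed in Section 4, the main theorems are proved in Section 5, and Section 6 concludes.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about the origin and $\NN=\{1,2,\ldots\}$. The plane is identified with $\mathbb C$, with imaginary unit $\iu$. A polynomial in complex variables always means a polynomial in their real and imaginary parts. Differential inequalities are understood almost everywhere.

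\begin{dfn}
A sequence of open sets $U_l\subset\RR^p$, $l\in\NN$, is \emph{effective} if some algorithm lists pairs consisting of an index and an open ball with rational center and radius, such that $U_l$ is the union of the balls listed with index $l$. The intersection of such a sequence is an \emph{effective $G_\delta$ set}.
\end{dfn}

Finite intersections, products and enumerable unions preserve effectiveness. In particular, an effective $G_\delta$ set is the intersection of a decreasing effective sequence. A set $A\subset\NN$ is $\Pi^0_2$ if $A=\{\iota:\forall l\,\exists t\ \Phi(\iota,l,t)\}$ with $\Phi$ decidable. Hardness and completeness refer to many-one reductions. Neither a $\Pi^0_2$-hard set nor its complement is recursively enumerable.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Ma}: for each recursively enumerable set $\mathcal E$ of integer tuples of a given length there is a polynomial $D$ with integer coefficients such that $a\in\mathcal E$ if and only if $D(a,a')=0$ for some integer tuple $a'$.

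\section{Reach Sets of Polynomial Multi-Agent Systems}

As in \cite{BD16}, we consider agents with dynamics
\begin{equation}\label{sys}
\dot x_i=f_i(x)+v_i,\qquad x_i\in\RR^n,\quad i=1,\ldots,N,
\end{equation}
where $x=(x_1,\ldots,x_N)$ and the measurable inputs satisfy $|v_i(t)|\le\bar v$. We assume that $f=(f_1,\ldots,f_N)$ is polynomial. In a \emph{polynomial family}, $f$ is a polynomial in $x$ and in a parameter $\alpha\in\RR^p$.

\begin{dfn}
System \eqref{sys} is \emph{forward complete for $\bar v\ge0$} if every solution with inputs bounded by $\bar v$ is defined for all $t\ge0$. Its \emph{reach radius} $\beta(T,r,\bar v)\in[0,\infty]$ is the supremum of $|x(t)|$ over all solutions with $|x(0)|\le r$ and inputs bounded by $\bar v$, and all $t\in[0,T]$ at which they are defined.
\end{dfn}

The system is \emph{input-to-state stable} (ISS) if all solutions satisfy $|x(t)|\le\psi(|x(0)|,t)+\chi(\|v\|_\infty)$ for some $\psi\in\mathcal{KL}$ and $\chi\in\mathcal K$. This implies forward completeness for all $\bar v$. We need two known facts.

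\smallskip
\noindent\textit{(F1)} Forward completeness for $\bar v$ holds if and only if $\beta(T,r,\bar v)<\infty$ for all $T,r$ \cite[Proposition 5.1]{LSW}.

\noindent\textit{(F2)} A system which is forward complete for all $\bar v$ is ISS if the origin is globally asymptotically stable for zero input and all solutions satisfy $\limsup_{t\to\infty}|x(t)|\le\chi(\|v\|_\infty)$ for some $\chi\in\mathcal K$ \cite{SW}.
\smallskip

The next lemma is a standard consequence of Euler's method (cf.\ \cite{CG}). It supplies the upper bounds in both main theorems.

\begin{lemma}\label{lem:euler}
Given a polynomial family with rational coefficients, a rational $\bar v\ge0$ and $k,R\in\NN$, an algorithm lists rational open balls whose union is $\{\alpha:\beta(k,k,\bar v)<R\}$. In particular, for a single system with rational coefficients, the inequality $\beta(k,k,\bar v)<R$ can be confirmed in finite time whenever it holds. For families with real coefficients the above set is still open.
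\end{lemma}

\begin{proof}
For a rational $\alpha'$ and a step $h$ with $1/h\in\NN$, consider the finitely many Euler polygons on $[0,k]$ with parameter $\alpha'$, whose initial points and input values belong to finite rational $h$-nets of the admissible sets. Let $|\alpha-\alpha'|<h$. A solution with parameter $\alpha$ determines a polygon, by rounding its initial state and the averages of its input over the steps. Conversely, a polygon determines a solution with piecewise constant input. By Gronwall's inequality, the two differ by at most $Ch$ while both stay in $B(R)$. Here $C$ can be computed from the data and an integer bound on $|\alpha'|$.

List the ball of radius $h$ about $\alpha'$ whenever all polygons stay in $B(R-2Ch)$. On a listed ball, $\beta(k,k,\bar v)\le R-Ch$. Conversely, if $\beta(k,k,\bar v)<R$ at $\alpha$, the test succeeds for small $h$ and any $\alpha'$ with $|\alpha-\alpha'|<h$. The same estimate gives openness for real coefficients.
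\end{proof}

\section{Design of the Interconnection Terms}

All our systems contain a planar agent with dynamics
\begin{equation}\label{sweep}
\dot z=f_z+v_z,\qquad f_z:=-z+q^2\,(|z|^2+\iu|z|^6)\,z,
\end{equation}
where the real quantity $q$ depends on the states of the agents. If $|q|$ stays bounded away from zero, a large $z$ spirals to infinity in finite time. However, one revolution adds only about $|z|^{-4}$ to $\ln|z|$, whereas passing through a zero of $q$ will take time at least of order $|z|^{-7/2}$, whatever the inputs do. The linear damping therefore prevails when zeros are met regularly. We first make this precise.

\begin{lemma}\label{lem:delay}
For all $K,\Theta,c,\rho_0>0$ there exists $\rho_1$ with the following property. Let $z$ solve \eqref{sweep} on $[t_0,t_{\max})$, with $q(\cdot)$ continuous and $|v_z|\le K$. Assume that

\noindent\textup{(D)} every compact time interval on which $|z|\ge\rho_0$ and over which $\arg z$ increases by $\Theta$ has length at least $c\rho^{-7/2}$, where $\rho$ is the maximum of $|z|$ on that interval.

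\noindent Then $z$ is bounded, and $\limsup_{t\to\infty}|z(t)|\le\rho_1$ if $t_{\max}=\infty$.
\end{lemma}

\begin{proof}
Write $z=Re^{\iu\theta}$ and $Y=R^4$. Choose $Y_*\ge\max\{1,(4K)^4,\rho_0^4,4\Theta\}$ such that
\begin{equation}\label{Ystar}
e^{-5}Y\min\{1,c(2Y)^{-7/8}\}\ge4\Theta,\qquad\forall Y\ge Y_*.
\end{equation}
While $Y\ge Y_*$ we have $|\dot Y+4Y-4q^2R^6|\le 4KR^3\le Y$ and $|\dot\theta-q^2R^6|\le K/R\le1/4$. Hence
\begin{equation}\label{Yineq}
-5Y\le\dot Y\le-2Y+4\dot\theta.
\end{equation}

Let $Y\ge Y_*$ on $[t_1,t_2]$. Cut this interval successively, ending each piece at the first time at which $\theta$ has increased by $\Theta$ since its beginning. This gives finitely many complete pieces and possibly a last incomplete one. On a piece beginning at $t'$, \eqref{Yineq} yields
\begin{equation}\label{piece}
Y(t)+2\int_{t'}^tY\le Y(t')+4\Theta\le2Y(t').
\end{equation}
By (D), a complete piece $[t',t'']$ thus has length at least $c(2Y(t'))^{-7/8}$. The first inequality in \eqref{Yineq} and \eqref{Ystar} give $\int_{t'}^{t''}Y\ge4\Theta$. So \eqref{piece} implies $Y(t'')+\int_{t'}^{t''}Y\le Y(t')$. Summing over the pieces, we obtain
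\[
Y(t_2)+\int_{t_1}^{t_2}Y\le Y(t_1)+4\Theta .
\]
It follows that $Y\le\max\{Y(t_0),Y_*\}+4\Theta$ throughout. Moreover, $Y$ cannot stay above $Y_*$ for an infinite time, and once $Y\le Y_*$ it remains at most $2Y_*$. We may take $\rho_1=(2Y_*)^{1/4}$.
\end{proof}

To verify (D) we use the following observation. Let $\rho\ge1$, and let an absolutely continuous function $h$ take the values $0$ and $1$ on an interval $I$, with $|\dot h|\le C(1+\rho^7h^2)$ whenever $0\le h\le1$. Then
\begin{equation}\label{cross}
|I|\ge\int_0^1\frac{dh}{C(1+\rho^7h^2)}\ge\frac{\pi}{4C}\,\rho^{-7/2}.
\end{equation}
The mechanism is already visible with two agents.

\begin{prop}\label{prop:two}
Consider the system formed by \eqref{sweep} and
\[
\dot\zeta=-\zeta+\iu\alpha\,q^2|z|^6\zeta+v_\zeta,\qquad q=(\im z)^2+(\im\zeta)^2-1 .
\]
\textit{(i)} For each $\bar v\ge0$, it is forward complete if and only if $\alpha$ is irrational.

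\noindent\textit{(ii)} For each $g:\NN\to\NN$ there is an irrational $\alpha$ such that $\beta(1,j,0)>g(j)$ for infinitely many $j$.
\end{prop}

\begin{proof}[Proof of (i)]
Let $\alpha$ be irrational and consider a maximal solution. Since $\frac{d}{dt}|\zeta|\le-|\zeta|+\bar v$, some $K\ge1$ bounds $|\zeta|$ and the inputs. By Lemma~\ref{lem:delay} it suffices to verify (D), which we do with $\rho_0=2$. While $|z|\ge2$, the function $\hat\zeta=e^{-\iu\alpha\theta}\zeta$, where $\theta=\arg z$, has derivative bounded by $C_0=2K+|\alpha|K^2$. Choose $J$ such that any $J$ consecutive multiples of $2\pi\alpha$ come within $1/(4K)$ of every point modulo $2\pi$, and set $\Theta=2\pi(J+2)$.

We only need to consider intervals in (D) of length at most $1/(4C_0)$. On such an interval $\hat\zeta$ varies by at most $1/4$. Hence there is a time with $\theta\in2\pi\ZZ$ and $|\im\zeta|\le1/2$, at which $q<0$. There is also a time with $\sin\theta=1$, at which $q\ge3$. Whenever $0\le q\le1$ we have $|\im z|\le\sqrt2$, and so $|\dot q|\le C(1+\rho^7q^2)$ with $C$ depending only on $K$ and $\alpha$. Now (D) follows from \eqref{cross}.

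Next let $\alpha=u/d$ with $u\in\ZZ$, $d\in\NN$. The periodic function $\sin^2\theta+\sin^2(\alpha\theta+\frac{\pi}{2d})$ has no zero, so it is at least $\delta^2$ for some $\delta\in(0,1]$. Take zero inputs, $z(0)=2/\delta$ and $\zeta(0)=(4/\delta)e^{\iu\pi/(2d)}$. Then $\zeta=(4/\delta)e^{-t}e^{\iu(\alpha\theta+\pi/(2d))}$. For $t\le\ln2$ and $|z|\ge2/\delta$ we get $q\ge3$ and $\frac d{dt}|z|\ge|z|^3$. The solution escapes by time $1/8$.

\noindent\textit{Proof of (ii).} By continuous dependence, $\{\alpha:\beta(1,j,0)>g(j)\}$ is open. For each $j_0$, the union of these sets over $j\ge j_0$ contains all rationals, by the preceding paragraph. By Baire's theorem, some irrational belongs to all these unions.
\end{proof}

For the general construction, the zeros of $q$ will signal the success of a search. Fix an effective sequence of open sets $V_l\subset\RR\times\RR^p$. For $\omega=(\eta,\alpha)\in\RR\times\RR^p$ define
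\[
\ell(\omega):=\min\{l:\omega\in V_l\},
\]
with $\ell(\omega)=\infty$ if there is no such $l$. The next lemma adapts the encoding of \cite{Ri}, \cite{La}.

\begin{lemma}\label{lem:test}
There exist $m\in\NN$ and a polynomial $P(\omega,b,y)$ with integer coefficients, where $b,y\in\RR^m$, such that the following hold.

\noindent\textup{(P1)} If $\ell(\omega)<\infty$, there is $b^*\in\RR^m$ such that $P(\omega,b^*,y)<0$ whenever each $y_j$ is a real multiple of $\sin b^*_j$.

\noindent\textup{(P2)} If $P(\omega,b,y)<0$ and $|y_j|\ge|\sin b_j|$ for all $j$, then $\ell(\omega)\le|b|/2$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ consist of the tuples $(l,d,r,u)\in\NN^3\times\ZZ^{1+p}$ such that the ball $\{\omega:|d\omega-u|<r\}$ is listed with index $l$. Let $D(l,d,r,u,a')$ represent $\mathcal E$ as in Section 2. Collect the variables of $D$ and one more variable $a_0$ in a tuple $a$, define $m$ so that $a$ has $m-2$ entries, and set
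\[
Q(\omega,a):=1+a_0^2\bigl(|d\omega-u|^2+r^2(D^2-1)\bigr).
\]
If $\ell(\omega)<\infty$, then $Q(\omega,a)<0$ for some integer tuple $a$. Conversely, if $Q(\omega,a)<1$ for an integer tuple $a$, then $D=0$ and $|d\omega-u|<r$, so $\ell(\omega)\le|a|$.

Write $b=(b',b_{m-1},b_m)$, let $d_0$ be the degree of $Q$ in $a$, and define the polynomial $H(\omega,b):=b_{m-1}^{d_0}Q(\omega,b'/b_{m-1})$. Choose a polynomial $G(\omega,b)\ge1$ with integer coefficients which majorizes $|H(\omega,b)|$, and also $|\nabla_bH(\omega,\tilde b)|$ for all $|\tilde b-b|\le1$. A large multiple of a power of $1+|\omega|^2+|b|^2$ will do. Set
\[
P:=H+16G^3E,\qquad E:=\sum_{j<m}y_j^2+\bigl((b_{m-1}-3)^2+b_m^2-1\bigr)^2 .
\]
For (P1), take an integer tuple $a$ with $Q(\omega,a)<0$ and $b^*=(\pi a,\pi,\sqrt{1-(\pi-3)^2})$. Then $E=0$ and $P=\pi^{d_0}Q(\omega,a)<0$.

For (P2), note that $P<0$ implies $H<0$ and $\sqrt E<1/(4G)$. Obtain $\tilde b$ from $b$ by rounding its first $m-1$ entries to the nearest multiples of $\pi$. Since the distance from $t$ to $\pi\ZZ$ is at most $\frac\pi2|\sin t|$, we have $|\tilde b-b|<1/(2G)$. Also $(b_{m-1}-3)^2<5/4$, so $|b|\ge1$ and $\tilde b=(\pi a,\pi,b_m)$ for an integer tuple $a$. Then $\pi^{d_0}Q(\omega,a)=H(\omega,\tilde b)<1/2$. Hence $\ell(\omega)\le|a|\le(|b|+\frac12)/\pi\le|b|/2$.
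\end{proof}

We now define a system of $N=2m+2$ planar agents, with states $z$, $\nu$, $\zeta_1,\ldots,\zeta_m$, $\xi_1,\ldots,\xi_m$. We use the abbreviations
\[
s:=\im z,\qquad\eta:=\re\nu,\qquad b_j:=s\im\zeta_j,\qquad y_j:=\im\xi_j,
\]
and set $q:=\eta\,h_1h_2h_3$, where
\begin{align*}
h_1&:=1+s^2\bigl(|\zeta_1|^2\cdots|\zeta_m|^2-1\bigr),\\
h_2&:=1+s^2\bigl(4|b|^2-|y|^2\bigr),\\
h_3&:=1+s^2P((\eta,\alpha),b,y).
\end{align*}
The factor $h_3$ carries out the search, while $h_1$ and $h_2$ detect states from which the search would be unreliable. For $\gamma\in\{0,1\}$, the dynamics are
\begin{equation}\label{net}
\begin{aligned}
\dot z&=f_z+v_z,&&\\
\dot\nu&=-\gamma\nu+v_\nu,&&\\
\dot\zeta_j&=f_{\zeta_j}+v_{\zeta_j},&\quad f_{\zeta_j}&:=-\zeta_j+\iu(2j-1)s^{2j-2}(\im f_z)\,\zeta_j,\\
\dot\xi_j&=f_{\xi_j}+v_{\xi_j},&\quad f_{\xi_j}&:=-\xi_j+\iu\bigl(\im f_z\,\im\zeta_j+s\im f_{\zeta_j}\bigr)\,\xi_j,
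\end{aligned}
\end{equation}
with $f_z$ as in \eqref{sweep}. This is a polynomial family of the form \eqref{sys} with integer coefficients, and its drift vanishes at $x=0$.

Introduce the variables
\[
\hat\zeta_j:=e^{-\iu s^{2j-1}}\zeta_j,\qquad\hat\xi_j:=e^{-\iu b_j}\xi_j,\qquad w:=(\nu,\hat\zeta,\hat\xi).
\]
The angular velocities of $\zeta_j$ and $\xi_j$ in \eqref{net} are the derivatives of $s^{2j-1}$ and $b_j$ along the drift. Therefore
\begin{equation}\label{slow}
\begin{aligned}
\dot{\hat\zeta}_j&=-\hat\zeta_j+e^{-\iu s^{2j-1}}v_{\zeta_j}-\iu(2j-1)s^{2j-2}(\im v_z)\,\hat\zeta_j,\\
\dot{\hat\xi}_j&=-\hat\xi_j+e^{-\iu b_j}v_{\xi_j}-\iu\bigl(\im v_z\,\im\zeta_j+s\im v_{\zeta_j}\bigr)\,\hat\xi_j .
\end{aligned}
\end{equation}
Thus $w$ moves with bounded speed while $s$, $w$ and the inputs are bounded, however large $|z|$ is. For fixed $\alpha$, each $h_\kappa$ is a smooth function $h_\kappa(s,w)$ with $h_\kappa(0,w)=1$.

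\begin{lemma}\label{lem:obstacle}
Fix $\alpha$ with $\ell(\eta,\alpha)<\infty$ for all $\eta\in\RR$. For every $K$ there is $S\ge1$ such that, for each $|w|\le K$, we have $h_\kappa(s,w)<-1$ for some $\kappa\in\{1,2,3\}$ and $s\in[0,S]$.
\end{lemma}

\begin{proof}
The inequality is open in $w$. By compactness it suffices to find $\kappa$ and $s\ge0$ for each fixed $w$. If some $\hat\zeta_j$ vanishes, then $h_1=1-s^2$ and we are done.

Otherwise we claim that the curve with components $b_j(s)=s\im(e^{\iu s^{2j-1}}\hat\zeta_j)$ accumulates at every $b^*\in\RR^m$ as $s\to\infty$. Take $s_0$ large and define $s_1,\ldots,s_m$ recursively. On $[s_{j-1},s_{j-1}+2\pi s_0^{2-2j}]$ the phase $s^{2j-1}$ increases by at least $2\pi$, so $b_j$ takes all values between $\pm s_0|\hat\zeta_j|$. Choose $s_j$ in this interval with $b_j(s_j)=b_j^*$. Then $s_m-s_j=O(s_0^{-2j})$, while $|b_j'|=O(s_0^{2j-1})$ on $[s_0,s_m]$. Hence $|b(s_m)-b^*|=O(1/s_0)$, which proves the claim.

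Along the curve, $y_j=\im(e^{\iu b_j}\hat\xi_j)$. If some $\hat\xi_j$ is not real, then $4|b|^2-|y|^2$ has a negative limit as $b\to0$. So $h_2\to-\infty$ along a sequence $s\to\infty$. If all $\hat\xi_j$ are real, then $y_j=\hat\xi_j\sin b_j$. By (P1), $P$ has a negative limit as $b$ tends to some $b^*$, and $h_3\to-\infty$ along a sequence $s\to\infty$.
\end{proof}

For $k\in\NN$, put $\Lambda(k):=\inf_{\eta\ge k}\ell(\eta,\alpha)$ and let $x^k$ be the state with
\[
z=2/k,\qquad\nu=2k,\qquad\zeta_j=\xi_j=2,\quad j=1,\ldots,m.
\]

\begin{prop}\label{prop:main}
For each fixed $\alpha$, system \eqref{net} has the following properties.

\noindent\textit{(i)} If $\ell(\eta,\alpha)<\infty$ for all $\eta\in\RR$, it is forward complete for all $\bar v$. If in addition $\gamma=1$, it is ISS.

\noindent\textit{(ii)} The zero input solution from $x^k$ satisfies $\sup|z(t)|\ge\Lambda(k)/\sqrt m$, where the supremum is over all $t\in[0,1/6]$ at which it is defined. In particular, it escapes in finite time if $\Lambda(k)=\infty$.

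\noindent\textit{(iii)} Let $k\ge32$. If $\gamma=0$, then $x^k$ is reachable from the origin in time $k$ with $\bar v=5$. If $\gamma=1$, it is reachable in time $1$ with $\bar v=4k$.
\end{prop}

\begin{proof}[Proof of (i)]
We proceed in three steps.

\noindent\textit{STEP 1: If $|w|$ and the inputs are bounded by $K$, then \textup{(D)} holds with constants depending only on $K$.} Take $S$ from Lemma~\ref{lem:obstacle}, $\rho_0=S$ and $\Theta=4\pi$. On an interval as in (D), $\arg z$ passes through a multiple of $2\pi$ and later exceeds it by $\pi/2$. So there is a subinterval $[t_1,t_2]$ with $s(t_1)=0$, $s(t_2)=S$ and $0\le s\le S$ in between. By \eqref{sweep} and \eqref{slow}, we have there
\begin{equation}\label{speeds}
|\dot w|\le C,\qquad|\dot s|\le C(1+\rho^7q^2),
\end{equation}
where $C$ denotes constants depending only on $K$.

Choose $\kappa$ and $s^*\in[0,S]$ with $h_\kappa(s^*,w(t_1))<-1$. The function $h_\kappa$ is Lipschitz on $[0,S]\times B(K)$. Hence there is $c_0>0$, depending only on $K$, such that either $t_2-t_1\ge c_0$ or $h_\kappa(s^*,w(t))<0$ on all of $[t_1,t_2]$. The first case gives the required bound, because $\rho\ge1$. In the second, $h(t):=h_\kappa(s(t),w(t))$ equals $1$ at $t_1$ and is negative when $s(t)=s^*$. The other factors of $q$ are bounded, so $|q|\le C|h|$. Then \eqref{speeds} gives $|\dot h|\le C(1+\rho^7h^2)$, and \eqref{cross} applies.

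\noindent\textit{STEP 2: Forward completeness.} From \eqref{net},
\begin{equation}\label{moduli}
\tfrac d{dt}|\nu|\le-\gamma|\nu|+\bar v,\qquad\tfrac d{dt}|\zeta_j|\le-|\zeta_j|+\bar v,\qquad\tfrac d{dt}|\xi_j|\le-|\xi_j|+\bar v .
\end{equation}
If a maximal solution had a bounded interval of existence, $w$ would be bounded on it. By Step 1 and Lemma~\ref{lem:delay} so would $z$, which is impossible.

\noindent\textit{STEP 3: ISS for $\gamma=1$.} Let $\chi_0(\bar v)$ be the supremum of $\limsup_{t\to\infty}|x(t)|$ over all solutions with inputs bounded by $\bar v$. By \eqref{moduli}, the upper limits of $|\nu|$, $|\zeta_j|$ and $|\xi_j|$ are at most $\bar v$. So Step 1 eventually applies with $K=N(\bar v+1)$, and Lemma~\ref{lem:delay} shows that the nondecreasing function $\chi_0$ is finite.

For $\bar v\le1$, every solution eventually stays in $B(\chi_0(1)+1)$. On this ball $q^2|z|^3\le C\eta^2$, since $\eta$ is a factor of $q$. Hence eventually $\frac d{dt}|z|\le-|z|+C\eta^2+\bar v$, and $\limsup|z|\le C\bar v^2+\bar v$. Thus $\chi_0(\bar v)\le C'\bar v$ on $[0,1]$, so $\chi_0$ has a majorant of class $\mathcal K$. In particular, all zero input solutions tend to the origin, where the Jacobian of the drift is $-I$. The claim follows from (F2).

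\noindent\textit{Proof of (ii).} Suppose that the supremum is smaller than $\Lambda(k)/\sqrt m$. Then the solution is bounded and exists on $[0,1/6]$. On this interval $\eta\ge k$, and \eqref{slow} gives $\hat\zeta_j=\hat\xi_j=2e^{-t}\in[1,2]$. Consequently $h_1\ge1$ and $|\sin b_j|\le|y_j|\le2|b_j|$, so that $h_2\ge1$. Furthermore,
\[
|b|/2\le\sqrt m\,|z|<\Lambda(k)\le\ell(\eta,\alpha),
\]
and (P2) gives $h_3\ge1$. Hence $q\ge k$, and $R=|z|$ satisfies $\dot R\ge k^2R^3-R$ with $R(0)=2/k$. It follows that $R$ increases and $\dot R\ge\frac34k^2R^3$. Therefore $R(t)^{-2}\le\frac14k^2-\frac32k^2t$, which is absurd at $t=1/6$.

\noindent\textit{Proof of (iii).} On the segment from $0$ to $x^k$ all states are real. So $s=0$, $q=\eta\le2k$ and $q^2|z|^3\le32/k\le1$. This gives $|f_z|\le3$, $|\im f_z|\le1$, $|f_{\zeta_j}|\le4$ and $|f_{\xi_j}|\le2$, and the drift of $\nu$ is at most $2\gamma k$ in norm. Traverse the segment at constant speed in the stated time, using the input $v=\dot x-f(x)$. The stated bounds follow.
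\end{proof}

\section{Forward Completeness and Size of the Abstractions}

We first characterize how forward completeness can depend on the coefficients.

\begin{thm}\label{thm:locus}
Let $A\subset\RR^p$ and let $\bar v\ge0$ be rational.

\noindent\textit{(i)} The following are equivalent.
\begin{itemize}
\item[(a)] $A$ is an effective $G_\delta$ set.
\item[(b)] Some polynomial family \eqref{sys} with rational coefficients is forward complete for $\bar v$ exactly when $\alpha\in A$.
\item[(c)] Some polynomial family of planar agents with integer coefficients is ISS for every $\alpha\in A$, and has a zero input solution with finite escape time for every $\alpha\notin A$.
\end{itemize}
\noindent\textit{(ii)} The equivalence remains true if real coefficients are allowed in \textup{(b)} and \textup{(c)} and ``effective'' is deleted from \textup{(a)}.
\end{thm}

\begin{proof}[Proof of (i)]
Clearly (c) implies (b). Under (b), (F1) gives
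\[
A=\bigcap_{k\in\NN}\bigcup_{R\in\NN}\{\alpha:\beta(k,k,\bar v)<R\},
\]
and (a) follows from Lemma~\ref{lem:euler}.

Assume (a) and write $A=\bigcap_lU_l$ with $(U_l)$ effective and decreasing. Construct \eqref{net} with $\gamma=1$ from $V_l:=(-\infty,l)\times U_l$. If $\alpha\in A$, then $\ell(\eta,\alpha)<\infty$ for all $\eta$, and the system is ISS by Proposition~\ref{prop:main}(i). If $\alpha\notin U_k$ for some $k$, then no $V_l$ contains a point $(\eta,\alpha)$ with $\eta\ge k$. So $\Lambda(k)=\infty$, and Proposition~\ref{prop:main}(ii) gives a finite escape time.

\noindent\textit{Proof of (ii).} Only the implication from (a) to (c) needs a new argument. Enumerate the rational open balls of $\RR^p$ as $B_1,B_2,\ldots$, and let $\langle l,j\rangle$ be a computable injection of $\NN^2$ into the positive even integers. Let $O_{l,j}\subset(0,1)$ be the interior of the set of numbers whose binary digit in position $\langle l,j\rangle$ is $1$. Apply Part (i) to the effective $G_\delta$ set
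\[
\tilde A:=\bigcap_l\bigcup_j\,(O_{l,j}\times B_j)\subset\RR\times\RR^p .
\]
Given $A=\bigcap_lU_l$ with each $U_l$ open, choose $\alpha_0\in(0,1)$ whose digit in position $\langle l,j\rangle$ is $1$ exactly when $B_j\subset U_l$. Let its digits in odd positions alternate, so that it is not dyadic. The section of $\tilde A$ at $\alpha_0$ is $A$, and it remains to fix the first parameter at $\alpha_0$.
\end{proof}

\begin{corollary}\label{cor:undec}
There exist $N$ and $d$ such that the following hold for systems \eqref{sys} of $N$ planar agents with integer coefficients and degree at most $d$. Forward completeness for any given rational $\bar v\ge0$ is $\Pi^0_2$-complete. Every property which follows from ISS and implies forward completeness for zero input is $\Pi^0_2$-hard. This includes ISS and, for zero input, global asymptotic stability and boundedness of all solutions.
\end{corollary}

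\begin{proof}
Membership in $\Pi^0_2$ follows from (F1) and Lemma~\ref{lem:euler}. Let $A=\{\iota\in\NN:\forall l\,\exists t\ \Phi(\iota,l,t)\}$ be $\Pi^0_2$-complete. As a subset of $\RR$, it is the intersection of the effective sequence
\[
U_l=\bigcup\{(\iota-2^{-l},\iota+2^{-l}):\exists t\ \Phi(\iota,l,t)\}.
\]
Substituting $\alpha=\iota$ in the family of Theorem~\ref{thm:locus}(i)(c) reduces $A$ to each of the stated properties.
\end{proof}

We next turn to the size of the reach sets when forward completeness is known to hold.

\begin{thm}\label{thm:growth}
There are two polynomial families $\Sigma_0(\alpha)$, $\Sigma_1(\alpha)$ of planar agents, with integer coefficients and a scalar parameter, whose reach radii $\beta_0,\beta_1$ satisfy \textit{(i)} and \textit{(ii)} below.

\noindent\textit{(i)} For every $g:\NN\to\NN$ there is $\alpha\in\RR$ such that $\Sigma_0(\alpha)$ is forward complete for all $\bar v$, $\Sigma_1(\alpha)$ is ISS, and for all sufficiently large $j\in\NN$,
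\begin{equation}\label{growth}
\beta_0(j,0,1)\ge g(j),\qquad\beta_1(2,0,j)\ge g(j),\qquad\beta_1(1,j,0)\ge g(j).
\end{equation}
If $g$ is computable, $\alpha$ can be taken in $\NN$.

\noindent\textit{(ii)} There is no computable $F:\NN\to\NN$ such that $\beta_1(2,0,1)\le F(\alpha)$ for all $\alpha\in\NN$ for which $\Sigma_1(\alpha)$ is ISS.

\noindent\textit{(iii)} Conversely, if any system \eqref{sys} with rational coefficients is forward complete for a rational $\bar v$, then $j\mapsto\beta(j,j,\bar v)$ has a computable majorant. If it is forward complete for all $\bar v$, so does $j\mapsto\beta(j,j,j)$.
\end{thm}

\begin{proof}[Proof of (i)]
Number all programs by the integers $\iota\ge2$. Let $V_l\subset\RR^2$ be the union of the following sets:
\begin{itemize}
\item $(-\infty,j)\times(\iota-\frac12,\iota+\frac12)$, whenever program $\iota$ returns $l$ on input $j\in\NN$;
\item $(-\infty,j)\times(u2^{-l},(u+1)2^{-l})$, whenever $0\le u<2^l$ is an integer with exactly $j$ binary digits equal to $1$.
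\end{itemize}
This sequence is effective. Construct \eqref{net} from it, and obtain $\Sigma_\gamma(\alpha)$ by replacing the drift $f(x)$ with $f(128x)/128$. This divides states and inputs by $128$. The coefficients remain integers because $f(0)=0$. By Proposition~\ref{prop:main}(ii) and (iii), for $k\ge32$,
\begin{equation}\label{three}
\min\Bigl\{\beta_0(k+1,0,1),\ \beta_1\bigl(2,0,\tfrac{k}{32}\bigr),\ \beta_1\bigl(1,\tfrac{|x^k|}{128},0\bigr)\Bigr\}\ge\frac{\Lambda(k)}{128\sqrt m}.
\end{equation}

Given $g$, set $\hat g(j):=128m\sum_{j'\le j}g(j')$. If $g$ is computable, let $\alpha$ be the number of a program for $\hat g$. Otherwise let $\alpha=\sum_j2^{-\hat g(j)}$, which lies in $(0,1)$ and is not dyadic. In both cases $\ell(\eta,\alpha)$ is finite for all $\eta$, and equals $\hat g(\lfloor\eta\rfloor+1)$ for $\eta\ge0$. Proposition~\ref{prop:main}(i) gives forward completeness and ISS. Since $\Lambda(j-1)=\hat g(j)$, and $|x^{j-1}|\le128j$ for large $j$, \eqref{growth} follows from \eqref{three} with $k=j-1$.

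\noindent\textit{Proof of (ii).} Given a Turing machine, compute the number $\alpha$ of a program which ignores its input, simulates the machine and returns its running time $t$. If the machine halts, then $\ell(\cdot,\alpha)\equiv t$, so $\Sigma_1(\alpha)$ is ISS. By \eqref{three} with $k=32$ we would have $t\le128mF(\alpha)$. This would decide the halting problem.

\noindent\textit{Proof of (iii).} Given $j$, run the procedure of Lemma~\ref{lem:euler} with $k=j$ and the relevant input bound, for all $R$ in parallel. Return the first $R$ that is confirmed. By (F1) there is one.
\end{proof}

Finally, we derive two consequences for the construction of abstractions. When $\bar v=1$, the cells provided by \cite[Theorem 5.1]{BD16} have diameter less than twice the time step, hence less than $2T$, where $T$ is the horizon. The first corollary therefore applies to all of these abstractions, however tight the overapproximations are.

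\begin{corollary}\label{cor:cells}
For every $g:\NN\to\NN$ there is $\alpha$, an integer if $g$ is computable, such that $\Sigma_0(\alpha)$ is forward complete for all $\bar v$ and the following holds for all large $T\in\NN$. At least $g(T)$ cells of diameter at most $2T$ are needed to cover the reach set of the agent $z$ over $[0,T]$, when the system starts at the origin and $\bar v=1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:growth}(i) to $j\mapsto2jg(j)$. The lower bound in \eqref{three} was obtained from the agent $z$ alone, so $|z|$ takes every value in $[0,2Tg(T)]$ on its reach set. On a single cell, $|z|$ varies by at most $2T$.
\end{proof}

Reach sets are commonly bounded through Lyapunov functions. By \cite{AS}, every forward complete system $\dot x=f(x)$ admits a smooth proper $W\ge0$ with $\nabla W\cdot f\le W$. The next corollary shows that such a function need not have a closed form. It refers to the class of functions definable in the structure $\RR_{\rm an,exp}$. This class contains the semialgebraic functions, $\exp$, $\ln$ and the restrictions of analytic functions to compact boxes, and is closed under composition.

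\begin{corollary}\label{cor:lyap}
There is a polynomial system $\dot x=f(x)$ with integer coefficients which is globally asymptotically stable and locally exponentially stable, but admits no proper $C^1$ function $W\ge0$ definable in $\RR_{\rm an,exp}$ with $\nabla W\cdot f\le W+1$. In particular, it has no proper $C^1$ Lyapunov function in this class.
\end{corollary}

\begin{proof}
Take $\Sigma_1(\alpha)$ with zero input, where $\alpha\in\NN$ corresponds to $g(1)=2$, $g(j+1)=2^{g(j)}$ in Theorem~\ref{thm:growth}(i). Its Jacobian at the origin is $-I$. If $W$ existed, then
\[
\beta_1(1,r,0)\le\max\Bigl\{|x|:W(x)\le e\bigl(1+\max_{|x'|\le r}W(x')\bigr)\Bigr\}.
\]
The right hand side is a definable function of $r$. Every such function is eventually bounded by a fixed iterate of the exponential \cite{DM}. This contradicts the last inequality in \eqref{growth}.
\end{proof}

\section{Conclusions and Future Work}

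For multi-agent systems with rational polynomial dynamics, forward completeness guarantees that a search for bounded overapproximations of the reach sets terminates. We have shown that the hypothesis cannot be decided, that no computable function of the equations bounds the outcome of the search, and that every computable growth rate in the horizon can be exceeded. Complexity guarantees for abstractions that cover the reach sets by cells of bounded diameter therefore require quantitative assumptions.

We have not optimized the number of agents or the degree in Section 5, and Proposition~\ref{prop:two} uses dimension four and degree eleven. We do not know what happens in dimensions two and three, for quadratic couplings, or for acyclic network graphs. Our results also leave open the complexity of finite horizon planning tasks which refer only to a bounded region of the state space.

\begin{thebibliography}{99}

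\bibitem{AKP} A. A. Ahmadi, M. Krstic, and P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. In \emph{Proc. 50th IEEE Conference on Decision and Control}, 2011.

\bibitem{AP} A. A. Ahmadi and P. A. Parrilo. Stability of polynomial differential equations: complexity and converse Lyapunov questions. arXiv:1308.6833, 2013.

\bibitem{AS} D. Angeli and E. D. Sontag. Forward completeness, unboundedness observability, and their Lyapunov characterizations. \emph{Systems Control Lett.}, 38, 1999.

\bibitem{Ar} V. I. Arnold. Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations. \emph{Funct. Anal. Appl.}, 4, 1970.

\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62, 2001.

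\bibitem{Bo} \'E. Borel. M\'emoire sur les s\'eries divergentes. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 16, 1899.

\bibitem{BD16} D. Boskos and D. V. Dimarogonas. Online abstractions for interconnected multi-agent control systems. arXiv:1611.03067, 2016.

\bibitem{BD20} D. Boskos and D. V. Dimarogonas. Finite horizon discrete models for multi-agent control systems with coupled dynamics. arXiv:2011.10619, 2020.

\bibitem{BP} O. Bournez and A. Pouly. A universal ordinary differential equation. \emph{Log. Methods Comput. Sci.}, 16, 2020.

\bibitem{CG} P. Collins and D. S. Gra\c{c}a. Effective computability of solutions of differential inclusions: the ten thousand monkeys approach. \emph{J. Univers. Comput. Sci.}, 15, 2009.

\bibitem{DM} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.

\bibitem{GBC} D. S. Gra\c{c}a, J. Buescu, and M. L. Campagnolo. Boundedness of the domain of definition is undecidable for polynomial ODEs. \emph{Electron. Notes Theor. Comput. Sci.}, 202, 2008.

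\bibitem{La} M. Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. \emph{Proc. Amer. Math. Soc.}, 131, 2003.

\bibitem{LSW} Y. Lin, E. D. Sontag, and Y. Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM J. Control Optim.}, 34, 1996.

\bibitem{Ma} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Ri} D. Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic}, 33, 1968.

\bibitem{SW} E. D. Sontag and Y. Wang. New characterizations of input-to-state stability. \emph{IEEE Trans. Automat. Control}, 41, 1996.

\bibitem{Vi} T. Vijayaraghavan. Sur la croissance des fonctions d\'efinies par les \'equations diff\'erentielles. \emph{C. R. Acad. Sci. Paris}, 194, 1932.

\bibitem{ZPMT} M. Zamani, G. Pola, M. Mazo, and P. Tabuada. Symbolic models for nonlinear control systems without stability assumptions. \emph{IEEE Trans. Automat. Control}, 57, 2012.

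\bibitem{ZZG} Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

\end{thebibliography}

\end{document}
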